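# The Devil and the Random Graph: Ample Storage but Little Working Memory in Sparse Error-Reducing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network can outlast a devil who keeps corrupting a small fraction of its neurons if each cycle of boundedly many steps carries a Hamming ball about the intended state well inside the ball about the next one. We ask how many well-separated states such a network can reach from one starting state, under a fixed input alphabet, and call the logarithm of this number its *working memory*. Suppose each of $n$ neurons uses a bounded number of links selected from a random graph of mean degree $d\ge2$. We prove that, with high probability, the working memory is at most $d^{O(1)}$ bits, however large $n$ is. The links, Boolean update rules, and starting state may all be chosen after the graph is seen. For $d\ge\log^3n$ and suitable constants, the bound is attained up to its exponent. By contrast, a random graph of large constant mean degree supports $2^{\Omega(n)}$ error-reducing fixed points, and a designed graph of bounded degree supports $\Omega(n/\log n)$ bits of working memory.

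## 1 ON A THIRD FOLK THEOREM

Biswas and Venkatesh (1991) examined two beliefs about neural computation: that it survives damage, and that it needs dense interconnectivity. They tested both on the storage of fixed points by the outer-product rule, in random graphs and in block graphs. Komlós and Paturi (1988) and Löwe and Vermet (2015) treat that rule on other graphs. With other rules, sparse random graphs give excellent self-correcting memories (Taylor, 1968; Sipser and Spielman, 1996; Chaudhuri and Fiete, 2019). This success suggests a further belief.

> *Folk Theorem 3: Where robustness is concerned, sparse random wiring is as good as any sparse wiring.*

The original folk theorems, however, speak of computation, which requires a network to move among its protected states. We show that here the third one fails, for robustness understood as error reduction in a bounded number of steps. On a random graph of constant mean degree, such a network can reach only a bounded number of well-separated states from any one start. For networks using boundedly many links per neuron, we also find that $n^{\Omega(1)}$ bits of working memory require the random graph to offer $n^{\Omega(1)}$ candidate links per neuron. In this sense the belief in dense interconnectivity is right for random graphs and wrong for designed ones.

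Computation under massive faults has been studied by Gál and Szegedy (1995) and Spielman (1996). Anshu et al. (2026) tolerate an almost linear number of adversarial errors per step, and a recent preprint (arXiv:2612.29299) reaches a constant fraction even for quantum circuits. These are constructions, in which the designer chooses the connections. Our main result is a converse, showing that for error-reducing networks such freedom is necessary. We know of no earlier bound of this kind.

The results are stated in Sections 3 and 4 and proved in Sections 5 and 6.

**Notation** Let $\mathbb B=\{-1,1\}$ and $[n]=\{1,\dots,n\}$. For real $n$-vectors put $\|\mathbf x\|=\frac1{2n}\sum_v|x_v|$, so that $\|\mathbf x-\mathbf y\|$ is fractional Hamming distance on $\mathbb B^n$. "With high probability" means with probability tending to one as $n\to\infty$.

## 2 RECURRENT NETWORKS

### 2.1 INTERCONNECTION GRAPHS

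A network consists of $n$ neurons with states in $\mathbb B$, joined by the links of an undirected graph. Its *degree* is the maximum degree of this graph. In one synchronous step, each neuron applies a Boolean rule to its own state and those of its neighbours. Linear threshold rules with arbitrary real weights, symmetric or not, are a special case.

The network runs in *cycles* of $k$ steps, and in each cycle it receives a letter $a$ from a finite alphabet $A$. A rule may depend on the neuron, the letter, and the position of the step within the cycle. We write $F_a:\mathbb B^n\to\mathbb B^n$ for the effect of a cycle.

The random graph $RG(n,d)$ contains each possible link independently with probability $d/n$. A network *lies in* this graph if it uses only links of the graph. The directed random graph of Biswas and Venkatesh, with parameter $p\le1/2$, can be coupled to lie in $RG(n,2pn)$, so our upper bounds cover it too.

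### 2.2 DOMINATORS IN MOTION

**Definition 2.1** Let $0<\epsilon\le\rho\le1$. An *$\epsilon$-robust computation of radius $\rho$* is a family of states $\mathbf u_w\in\mathbb B^n$, indexed by a prefix-closed set of words over $A$, such that whenever $wa$ is in that set,

$$\mathbf x\in\mathbb B^n,\quad \|\mathbf x-\mathbf u_w\|\le\rho\quad\Longrightarrow\quad\|F_a(\mathbf x)-\mathbf u_{wa}\|\le\rho-\epsilon. \tag{1}$$

The state indexed by the empty word is the *start*.

REMARKS: Condition (1) lets a devil flip $\epsilon n$ neurons after every cycle, for ever, without driving the network out of the intended balls. At bounded degree, one faulty neuron or severed link affects boundedly many outputs of a cycle. A small constant fraction of such faults is therefore also tolerated at every step.

### 2.3 CAPACITY

**Definition 2.2** The *working memory* of a robust computation is $\log_2$ of the largest number of states $\mathbf u_w$ that are pairwise more than $2\rho$ apart.

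For instance, suppose the network emulates an automaton with $m$ reachable states, represented by centres more than $2\rho$ apart. Its working memory is then $\log_2m$.

## 3 RANDOM GRAPHS

**Theorem 3.1** *Fix $\Delta$, $k$, $|A|$, and $\epsilon$. There is a constant $C$ such that, for all $2\le d\le n$, the following holds with probability at least $1-e^{-n}$. Every $\epsilon$-robust computation of every network of degree at most $\Delta$ lying in $RG(n,d)$ has working memory at most $d^C$.*

**Corollary 3.2** *Fix $d\ge2$, $k$, $|A|$, and $\epsilon$. There is a constant $h$ such that, with high probability, every $\epsilon$-robust computation of every network lying in $RG(n,d)$, of whatever degree, has working memory at most $h$.*

The difficulty is not a shortage of protected states. The following is an adaptation of the expander codes of Sipser and Spielman.

**Proposition 3.3** *There are constants $d_0$, $\Delta$, and $\rho>0$ such that, for $d\ge d_0$, with high probability some network of degree at most $\Delta$ in $RG(n,d)$, with $k=2$ and Boolean rules, has at least $2^{n/4}$ fixed points pairwise more than $2\rho$ apart. A cycle maps the ball of radius $\rho$ about each of them into the concentric ball of radius $\rho/2$.*

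REMARKS: A sparse random network can thus hold any one of exponentially many memories against the devil, but under (1) it cannot even count beyond a constant. Robustness is the cause, since without it any long path serves as a shift register.

The constant $C$ that we obtain is very large. The theorem does not address unbounded cycle lengths or alphabets, tolerance of random faults alone, or encodings whose invariant sets are not Hamming balls.

## 4 DESIGNED GRAPHS AND BLOCKS

Two constructions show that Definition 2.1 admits large computations and that Theorem 3.1 has the right form. Both use two input letters.

**Theorem 4.1** *There are positive constants $\Delta,\epsilon,c$ such that, for all large $n$, some linear threshold network of degree at most $\Delta$, with $k=2$, has an $\epsilon$-robust computation with working memory at least $cn/\log n$.*

**Theorem 4.2** *There are constants $\Delta,k$, and $\epsilon>0$ such that, for $\log^3n\le d\le n$, with high probability some network of degree at most $\Delta$ in $RG(n,d)$, with Boolean rules, has an $\epsilon$-robust computation with working memory at least $d^{1/3}$.*

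**Corollary 4.3** *With the constants of Theorem 4.2 and $\log^3n\le d\le n$, the largest working memory available in $RG(n,d)$ is $d^{\Theta(1)}$ with high probability.*

REMARKS: For $d=\log^3n$, the networks of Theorem 4.2 have $o(n)$ cycles of any fixed length, yet their working memory is unbounded. So Corollary 3.2 cannot be explained by the locally tree-like shape of the graph alone.

## 5 PROOF OF THE UPPER BOUND

We first colour the links so that simple statistics of the network agree with those of a random tree. Two kinds of damage, both within the allowance $\epsilon$, then reduce the computation to such statistics. Permanent damage makes the average state depend only on nearby colours, and periodic erasure keeps that dependence simple.

The tree model recalls the annealed approximation of Derrida and Pomeau (1986). Counting arguments that restrict the colourings of random graphs appear in Bowen (2010) and Backhausz and Szegedy (2018). Our refinement of colourings follows the pattern of regularity lemmas (Frieze and Kannan, 1999).

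### 5.1 WIRINGS

Let $J=\{\pm1,\dots,\pm\Delta\}$. A *wiring* $\pi$ consists of permutations $\pi_1,\dots,\pi_\Delta$ of $[n]$, with $\pi_{-j}=\pi_j^{-1}$. Neuron $v$ reads itself and, through *port* $j\in J$, the neuron $\pi_j(v)$. Its *label* consists of its starting bit and its $k|A|$ rules, as functions of these $2\Delta+1$ arguments. The number of possible labels is a constant $K_0$.

**Theorem 5.1** *There are positive constants $c,h_0$, depending only on $\Delta,k,|A|,\epsilon$, with the following property. For any labels and any $h\ge h_0$, a uniformly random wiring has an $\epsilon$-robust computation from the labelled start, with working memory at least $h$, with probability at most $h^{-cn}$.*

Working memory never exceeds $n$. We may therefore assume $n\ge h$, and so that $n$ is large.

Let $\mathbb T$ be the Cayley tree of the free group on $\Delta$ generators. Its nodes are the reduced words over $J$, and its root $o$ is the empty word. Let $B_i$ be the ball of radius $i$ about $o$. Write $vx$ for the neuron reached from $v$ by following the ports in the word $x$. For each $x$, the map $v\mapsto vx$ is a permutation.

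Put $\eta=\epsilon/10$ and $q=\eta/|B_k|$, and choose $r\ge k$ with $(1-q)^r\le\eta^2$. Then define

$$B=B_{r+k},\qquad b=|B|,\qquad T=\lceil b/\eta\rceil,$$

$$D_0=1,\qquad D_{i+1}=\bigl(2TK_0(1+D_i)\bigr)^b,\qquad \beta=\frac{\eta^2}{4(8D_T^2)^b}.$$

The *view* of $v$ is $(vx)_{x\in B}$. Each view meets at most $b^2$ views. Call $v$ *clear* if its view consists of distinct neurons.

**Lemma 5.2** *For some constant $c_1>0$, with probability at least $1-n^{-c_1n}$ all but $\eta n$ neurons are clear.*

*Proof.* The view of an unclear neuron contains a cycle of length at most $2(r+k)$, counting loops and double links as cycles. If the conclusion fails, there are $s=\lceil\eta n/b^2\rceil$ vertex-disjoint such cycles. Together they prescribe at most $n/2$ values of the permutations, each with conditional probability at most $2/n$. There are at most $(2\Delta n)^i$ possible cycles of length $i$. The failure probability is thus at most

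$$\frac1{s!}\Bigl(\sum_{i\le2(r+k)}(4\Delta)^i\Bigr)^s\le n^{-c_1n}.\qquad\square$$

### 5.2 REGULAR COLOURINGS

A *colouring* $\tau$ assigns a colour to each port $(v,j)$. It *fits* $\pi$ if $\tau(v,j)=\tau(\pi_j(v),-j)$ for all $v,j$. The *type* $\theta(v)$ consists of the label of $v$ and the colours of all its ports.

A fitting colouring defines a *tree model*, which is a random map $\xi:\mathbb T\to[n]$. Choose $\xi_o$ uniformly. Working outwards, choose each child $\xi_{xj}$ independently and uniformly from the class

$$\{v:\tau(v,-j)=\tau(\xi_x,j)\}.$$

Each colour occurs equally often at ports $j$ and $-j$, so every $\xi_x$ is uniform on $[n]$.

A *test* is a family $(S_x)_{x\in B}$ of sets of types. It *fails* if

$$\Bigl|\tfrac1n\#\{v:\theta(vx)\in S_x\ \forall x\in B\}-\mathbf P\{\theta(\xi_x)\in S_x\ \forall x\in B\}\Bigr|>\beta. \tag{2}$$

A fitting colouring is *regular* for $\pi$ if no test fails. Put $K_\ell=K_04^{2\Delta b\ell}$.

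**Lemma 5.3** *There is a constant $c_2>0$ such that, if $K_\ell\le\sqrt n$, then with probability at least $1-e^{-c_2n\ell}$ the wiring has a regular colouring with at most $K_\ell$ types.*

*Proof.* *One test.* Fix a test and a colouring with at most $\sqrt n$ colours, and let $\pi$ be uniform among the wirings that it fits. Then $\pi$ is a product of independent uniform bijections between colour classes.

Explore the view of a uniform neuron in breadth-first order. The exploration can be coupled to agree with the tree model until the latter repeats a neuron. A node drawn from a class of size $s$ repeats a specified earlier node with probability at most $1/s$. That class is used with probability $s/n$. Summing over classes and pairs of nodes, a repetition has probability at most $b^2/\sqrt n\le\beta/2$. So the mean of the first term in (2) is within $\beta/2$ of the second.

Exchanging two images in one bijection changes at most $2b$ views. Expose the $\Delta n$ images one at a time. Completions after two different choices of the next image correspond through one such exchange, so the martingale for the count in (2) has differences at most $2b$. By Azuma's inequality, the test fails with probability at most

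$$2\exp\bigl(-\beta^2n/(32\Delta b^2)\bigr). \tag{3}$$

*Refinement.* Given a test, define bits from the leaves of $B$ inwards by

$$z_x(v)=\mathbf 1\{\theta(v)\in S_x\}\prod_{xj\text{ a child of }x\text{ in }B}z_{xj}(\pi_j(v)).$$

The count in (2) is $\sum_vz_o(v)$. Write $z(v)=(z_x(v))_{x\in B}$. For $j>0$, append the ordered pair $(z(v),z(\pi_j(v)))$ to the colours of both ports $(v,j)$ and $(\pi_j(v),-j)$. The new colouring $\tau'$ fits $\pi$, has $4^b$ times as many available colours, and determines whether the test failed.

Any other wiring that $\tau'$ fits delivers the same old colours and the same bits to every port. By induction from the leaves, it produces the same $z$, and hence the same $\tau'$. Thus, conditionally on $\tau'$, the wiring is again uniform among those that $\tau'$ fits.

*Iteration.* Begin with a single colour, and fix a sequence of $\ell$ tests, each expressed in the types available at its stage. Refine after each test. The probability that all of them fail is at most the $\ell$th power of (3). There are at most $2^{b\ell\sqrt n}$ sequences. If $\pi$ has no regular colouring with at most $K_\ell$ types, then some sequence fails throughout. A union bound finishes the proof. $\square$

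Until the end of Section 5.5, fix a wiring with at most $\eta n$ unclear neurons and a regular colouring with at most $K$ types.

### 5.3 FUNCTIONS OF LOW RANK

A *field* assigns to each node of $\mathbb T$ a type that occurs in the network, in such a way that the two ends of every edge agree on its colour. The tree model produces a random field, in which the law of a child's type depends only on the colour of the edge to its parent. Each neuron $v$ also has a field $(\theta(vx))_x$.

We consider real functions $f$ of finitely many coordinates of a field. Write $f[v]$ for the value at the field of $v$, and $f[\cdot]$ for the resulting $n$-vector. Write $\Pi f$ for the conditional expectation of $f$ in the tree model given the types on $B_r$.

Deleting an edge $e$ splits $\mathbb T$ into two sides. Let $\operatorname{rank}_ef$ be the least number of terms in a representation $f=\sum_if_i'f_i''$, where the $f_i'$ depend on one side and the $f_i''$ on the other. Both sides see the colour of $e$.

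Rank is subadditive and submultiplicative. Moreover, $\Pi$ does not increase it. If $e$ lies in $B_r$, conditional independence of the outer subtrees gives $\Pi(f'f'')=(\Pi f')(\Pi f'')$, and each factor still depends only on its own side. Otherwise $\Pi f$ depends on only one side of $e$.

**Lemma 5.4** *Suppose $f$ depends only on $B$, that $|f|\le1$, and that $\operatorname{rank}_ef\le D$ for every edge of $B$. Then $\frac1n\sum_vf[v]$ is within $(2D)^b\beta$ of the tree expectation of $f$.*

*Proof.* We use the classical choice of a basis of maximal volume. Take a leaf $x$ of $B$, with edge $e$ to its parent, and fix the colour of $e$. Each possible type at $x$ gives a section of $f$, that is, a function of the remaining types. These sections span a space of dimension at most $D$. Among them, choose a basis whose determinant has greatest absolute value. By Cramer's rule, every section is a combination of this basis with coefficients in $[-1,1]$.

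Doing this for every colour gives

$$f=\sum_{i\le D}\lambda_i(\theta_x)f_i,\qquad|\lambda_i|\le1.$$

Each $f_i$ is either zero or obtained from $f$ by substituting for $\theta_x$ a function of the parent's type. So $|f_i|\le1$, and its ranks across the remaining edges are at most $D$.

Removing leaves in turn expresses $f$ as a sum of at most $D^b$ products $\prod_x\lambda_x(\theta_x)$ with $|\lambda_x|\le1$. Each factor is an average of $\pm1$-valued functions, and each of these is a difference of two indicators. By regularity, the network average and tree expectation of one product differ by at most $2^b\beta$. $\square$

### 5.4 THE DEVIL ON THE TREE

Give the nodes of $\mathbb T$ independent *marks* $\kappa$, independent of the field. A mark declares its node *dead* with probability $q$ and otherwise *alive*. It also carries an independent uniform *phase* modulo $T$. Let $C(\kappa)$ be the component of $o$ among the live nodes, taken to be empty if $o$ is dead.

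Running one cycle on $\mathbb T$ expresses $F_a(\mathbf x)_v$ as a fixed function of the labels and states at the neurons $(vx)_{x\in B_k}$. Let $f_a$ be its multilinear extension in the states. For states in $[-1,1]$ we have $|f_a|\le1$.

Fix an input word $a_1a_2\cdots$ of the computation. For a function $\phi$ of marks and types, let $\phi^x$ be its translate centred at $x$. Define

$$
\begin{aligned}
g_0&=\mathbf 1\{B_k\text{ is alive}\}\cdot(\text{the starting bit at }o),\\
\phi_t&=\mathbf 1\{\text{no node of }B_r\text{ has phase }t\bmod T\}\cdot\mathbf E[g_t\mid\text{marks and types on }B_r],\\
g_{t+1}&=\mathbf 1\{B_k\text{ is alive}\}\cdot f_{a_{t+1}}\bigl(\text{labels on }B_k;\ (\phi_t^x)_{x\in B_k}\bigr).
\end{aligned}
$$

All these functions take values in $[-1,1]$. The function $\phi_t$ depends only on $B_r$, and $g_t$ only on $B$. Let $m_t=\mathbf E_\kappa g_t$, a function of the types alone.

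**Lemma 5.5** *For every $t$, we have $\|m_t[\cdot]-(\Pi m_t)[\cdot]\|\le\eta$.*

*Proof.* *Death gives locality.* For fixed $\kappa$, both $g_t$ and $\phi_t$ depend only on the types in $C(\kappa)$. This holds for $g_0$. It passes from $g_t$ to $\phi_t$, because the part of $C(\kappa)$ outside $B_r$ hangs from nodes of $C(\kappa)\cap B_r$, and this last set is determined by the marks on $B_r$. It passes to $g_{t+1}$, because that function vanishes unless all nodes of $B_k$ belong to $C(\kappa)$.

Generate the random field from independent seeds, one per node, each type being a function of its own seed and its parent's type. As $C(\kappa)$ contains the ancestors of its nodes, $g_t(\kappa,\cdot)$ depends only on the seeds in $C(\kappa)$. Take its orthogonal decomposition $\sum_{S\subseteq B}g_{\kappa,S}$ with respect to the seeds (Efron and Stein, 1981). Then $g_{\kappa,S}=0$ unless $S\subseteq C(\kappa)$, and Cauchy–Schwarz gives

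$$\mathbf E\bigl(\mathbf E_\kappa g_{\kappa,S}\bigr)^2\le\mathbf P\{S\subseteq C(\kappa)\}\;\mathbf E_\kappa\mathbf E\,g_{\kappa,S}^2.$$

The function $m_t-\Pi m_t$ is the sum of the components $\mathbf E_\kappa g_{\kappa,S}$ with $S\not\subseteq B_r$. Such an $S$ lies in $C(\kappa)$ only if a specified path of more than $r$ nodes is alive. Summing over $S$, and using $|g_t|\le1$, we get

$$\mathbf E(m_t-\Pi m_t)^2\le(1-q)^r\le\eta^2. \tag{4}$$

*Erasure gives low rank.* We claim that for every $\kappa$, every node $y$, and every edge $e$ at $y$,

$$\operatorname{rank}_e\phi_t(\kappa,\cdot)\le D_i,\qquad\text{where } i=(t-\text{phase of }y)\bmod T. \tag{5}$$

The claim for $\phi_t$ implies the same claim for its translates. It holds at $t=0$, since $\phi_0$ depends on just one type.

Suppose it holds at $t$. For each pattern of labels on $B_k$, the function $f_a$ is a multilinear polynomial in at most $b$ variables. The indicator of a pattern has rank at most one. Hence

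$$\operatorname{rank}_eg_{t+1}(\kappa,\cdot)\le K_0^b(1+D_i)^b. \tag{6}$$

There are three cases.

- If $y\notin B_r$, then $\phi_{t+1}$ depends on one side of $e$, and its rank is at most one.
- If $y\in B_r$ has phase $t+1\bmod T$, then $\phi_{t+1}=0$.
- Otherwise $i+1<T$, and $\phi_{t+1}(\kappa,\cdot)$ is a linear combination of at most $(2T)^b$ functions $\Pi g_{t+1}(\kappa',\cdot)$. Every $\kappa'$ agrees with $\kappa$ at $y$, so (6) bounds the rank by $D_{i+1}$.

This proves (5). Averaging (6) over the marks on $B$ now shows that $m_t$ has rank at most $D_T$ across every edge for $t\ge1$. The same is plain for $m_0$.

*Return to the network.* The function $(m_t-\Pi m_t)^2/4$ is bounded by one and has ranks at most $4D_T^2$. Lemma 5.4, (4), and the choice of $\beta$ give

$$\frac1n\sum_v\bigl((m_t-\Pi m_t)[v]\bigr)^2\le2\eta^2.$$

The lemma follows by Cauchy–Schwarz. $\square$

### 5.5 FOLLOWING THE COMPUTATION

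Write $\mathbf u_t=\mathbf u_{a_1\cdots a_t}$.

**Lemma 5.6** *For every $t$, we have $\|m_t[\cdot]-\mathbf u_t\|\le\rho-\epsilon+3\eta$.*

*Proof.* For $\mathbf u\in\mathbb B^n$, the function $\|\mathbf x-\mathbf u\|$ is affine on $[-1,1]^n$. So any random vector $\mathbf X$ in this cube satisfies

$$\mathbf E\|\mathbf X-\mathbf u\|=\|\mathbf E\mathbf X-\mathbf u\|. \tag{7}$$

At $t=0$ the distance is at most $q|B_k|=\eta$, and $\rho\ge\epsilon$. Assume the bound at $t$. The phase indicator in $\phi_t$ vanishes with probability at most $b/T\le\eta$, so $|\mathbf E_\kappa\phi_t-\Pi m_t|\le\eta$. With Lemma 5.5 this gives

$$\|(\mathbf E_\kappa\phi_t)[\cdot]-\mathbf u_t\|\le\rho-\epsilon+5\eta.$$

Now put independent marks on the actual neurons. Given these marks, draw a probe $\mathbf X\in\mathbb B^n$ with independent coordinates, where the mean of $X_v$ is $\phi_t$ evaluated on the marks and types in the view of $v$.

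The marks in a clear view are independent, so $\mathbf EX_v=(\mathbf E_\kappa\phi_t)[v]$ for clear $v$. Allowing $\eta$ for the unclear neurons, (7) gives

$$\mathbf E\|\mathbf X-\mathbf u_t\|\le\rho-\epsilon+6\eta=\rho-4\eta.$$

Coordinates with disjoint views are independent, so this distance has variance at most $b^2/n$. For large $n$, uniformly in $t$, Chebyshev's inequality puts $\mathbf X$ within $\rho$ of $\mathbf u_t$ with probability at least $1-\eta$. By (1) and (7),

$$\|\mathbf EF_{a_{t+1}}(\mathbf X)-\mathbf u_{t+1}\|\le\rho-\epsilon+\eta.$$

For clear $v$, multilinearity shows that the mean of $F_{a_{t+1}}(\mathbf X)_v$ given the marks is the expression defining $g_{t+1}$, without its indicator. So $\mathbf EF_{a_{t+1}}(\mathbf X)_v$ is within $q|B_k|=\eta$ of $m_{t+1}[v]$. The unclear neurons add at most $\eta$ to the distance. This completes the induction. $\square$

*Proof of Theorem 5.1.* Round the values of $\Pi m_t$ towards zero to multiples of $\eta$. Over all times and all input words, at most $(3/\eta)^{K^b}$ different functions result. By Lemmas 5.5 and 5.6, the rounded function gives a vector within $\rho-\epsilon+5\eta<\rho$ of $\mathbf u_t$. States more than $2\rho$ apart cannot share such a vector. Hence the working memory is at most

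$$K^b\log_2(3/\eta).$$

Let $\ell$ be the largest integer with $K_\ell^b\log_2(3/\eta)<h$. If $h_0$ is large, then $\ell\ge c_3\log h$ for a constant $c_3>0$. Also $K_\ell\le\sqrt n$, because $h\le n$ and $b\ge2$. By Lemmas 5.2 and 5.3, working memory at least $h$ has probability at most

$$n^{-c_1n}+e^{-c_2n\ell}\le h^{-cn}.\qquad\square$$

### 5.6 FROM WIRINGS TO GRAPHS

*Proof of Theorem 3.1.* Take a network of degree at most $\Delta$ and orient its links arbitrarily. Apply König's edge-colouring theorem to the bipartite graph of tails and heads. This splits the links into $\Delta$ partial injections, with combined domain $U\subseteq[n]\times[\Delta]$. Let the rules ignore unused ports. Every extension of the partial injections to a wiring then has the dynamics of the original network.

Fix the labels and $U$. There are at most $n^{|U|}$ systems of partial injections with this domain, and all have equally many extensions. By Theorem 5.1, at most $h^{-cn}n^{|U|}$ of them arise from networks with these labels and working memory at least $h$. Each such system requires $|U|$ distinct links, and so lies in $RG(n,d)$ with probability $(d/n)^{|U|}$.

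Summing over labels and domains, the probability that any such network lies in the graph is at most

$$\bigl(K_02^\Delta d^\Delta h^{-c}\bigr)^n.$$

Take $h=d^C$. Since $d\ge2$, a large constant $C$ makes $h\ge h_0$ and makes this probability at most $e^{-n}$. $\square$

*Proof of Corollary 3.2.* For fixed $d$, the neighbourhood statistics of $RG(n,d)$ converge in probability to those of a Poisson branching process. So for some constant $\Delta$, with high probability at most $\epsilon n/2$ neurons are within distance $k$ of a neuron of degree above $\Delta$.

Delete the links at the high-degree neurons, substituting constants for the missing signals. Each $F_a(\mathbf x)$ changes in at most $\epsilon n/2$ coordinates. The same states $\mathbf u_w$ therefore form an $\epsilon/2$-robust computation of a network of degree at most $\Delta$, and Theorem 3.1 applies. $\square$

## 6 PROOFS OF THE CONSTRUCTIONS

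In this section we identify $\mathbb B$ with $\mathbb F_2$.

### 6.1 FIXED POINTS

*Proof of Proposition 3.3.* By discarding links we may take $d=d_0$, a large constant. Among the first $\lfloor n/4\rfloor$ neurons, call those of degree at most $2d_0$ *checks*. By the branching-process limit, with high probability at least $n/2$ of the remaining neurons have at least 100 neighbouring checks. Call these *bits*, and keep exactly 100 such links at each bit. The assignments with even parity at every check form a code of dimension at least $n/4$.

In the first step, checks compute their parities and bits hold their values. In the second, a bit flips if more than 50 of its checks are violated, and all other neurons reset to zero. Codewords are fixed points.

The usual first-moment estimate gives an $\alpha>0$ such that, with high probability, no set of $s\le\alpha n$ vertices spans more than $1.05s$ links. A set $S$ of at most $\alpha n/101$ bits therefore has at least $94|S|$ neighbouring checks. So at most $12|S|$ of its links lead to checks shared within $S$.

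Let $E$ be a nonempty set of at most $\alpha n/202$ wrong bits. Any bit that is wrong after the cycle shares at least 50 of its checks with other bits of $E$. If there were more than $|E|/2$ such bits, we could adjoin $\lfloor|E|/2\rfloor+1$ of them to $E$. The resulting set $S$ would have $|S|\le2|E|$ and more than $25|E|$ links to shared checks, a contradiction.

Errors are therefore halved. It follows also that distinct codewords differ in more than $\alpha n/202$ places. Take $\rho=\alpha/404$. $\square$

### 6.2 A PROTECTED SHIFT REGISTER

We use quasi-cyclic expander codes, as in Panteleev and Kalachev (2022), with decoding in the manner of Zémor (2001).

**Lemma 6.1** *There are constants $\rho_0,c>0$ with the following property. Every sufficiently large interval $[N'/3,N']$ contains the length $N$ of a binary linear code that is invariant under a coordinate permutation $\sigma$ and satisfies:*

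a) *For some codeword $\mathbf g$, the words $\sigma^i\mathbf g$ span a space of dimension at least $cN/\log N$.*

b) *For each $\mu>0$ there is a decoding map with fan-in and fan-out bounded in terms of $\mu$ alone. To each set $E$ of at most $\rho_0N$ coordinates corresponds a set $E^*$, with $|E^*|\le\mu|E|$, such that an output outside $E^*$ is correct whenever its inputs outside $E$ are correct.*

*In particular, distinct codewords differ in more than $\rho_0N$ places.*

*Proof.* Fix a large degree $Q$. For every large even $n_0$ there is a $Q$-regular graph on $n_0$ vertices whose eigenvalues, apart from the largest, have absolute value at most $3\sqrt Q$ (Friedman, 2008). Agarwal et al. (2019, Theorem 2 of the arXiv version) show that, when $Q\le\sqrt{n_0/(3\log n_0)}$, a random cyclic $L$-lift of such a graph has all new eigenvalues $O(\sqrt Q)$ with probability $1-Le^{-\Omega(n_0/Q^2)}$.

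Take $L$ a power of two and $n_0$ a large even multiple of $\log_2L$. We obtain a graph with $N=\Theta(L\log L)$ edges and nontrivial eigenvalues bounded in absolute value by $\lambda=O(\sqrt Q)$. It has an automorphism $\sigma$ whose edge orbits all have length $L$. Successive values of $N$ eventually have ratio at most three.

By the Gilbert–Varshamov bound, there is a linear local code of length $Q$, rate at least $3/4$, and distance above $2\delta Q$, where $\delta=1/100$. Place bits on the edges, and require the bits at each vertex to form a local codeword, using edge orderings lifted from the base graph. The resulting code is $\sigma$-invariant and has dimension at least $N/2$.

The operator $1+\sigma$ is nilpotent, and for $j\le L$ the kernel of $(1+\sigma)^j$ has dimension $jN/L$. So some codeword $\mathbf g$ is not annihilated by $(1+\sigma)^{L/2-1}$. The words $(1+\sigma)^j\mathbf g$ for $0\le j<L/2$ are then independent. This proves (a).

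For (b), each vertex first decodes its incident bits to a nearest local codeword. In each later round, it decodes the values proposed for these edges by their other endpoints. Let $H_0$ consist of the vertices meeting more than $\delta Q$ edges of $E$. Let $H_{i+1}$ consist of those with more than $\delta Q$ neighbours in $H_i$. Only vertices of $H_i$ can err in round $i$, and $|H_0|\le2|E|/(\delta Q)$.

With $\rho_0=\delta^2/2$, the set $H_0$ has density at most $\delta/2$. For large $Q$, the expander mixing lemma gives inductively

$$|H_{i+1}|\le\Bigl(\frac{2\lambda}{\delta Q}\Bigr)^2|H_i|\le\frac{|H_i|}2.$$

After $j$ rounds, let each edge take the value proposed by one designated endpoint. Let $E^*$ be the set of edges meeting $H_j$. Its size is at most $2^{1-j}|E|/\delta$, which is at most $\mu|E|$ for a suitable constant $j$. $\square$

On input $a\in\mathbb F_2$, the *register* decodes its contents, applies $\sigma$, and adds $a\mathbf g$. Each cell thus computes a Boolean function of boundedly many cells. Starting from zero, the register can reach the whole span in (a).

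*Proof of Theorem 4.1.* Take $\mu=1/2$. In the first step, auxiliary threshold neurons compute the minterms of each cell's inputs. In the second, each cell takes the appropriate disjunction and the auxiliary neurons reset. This uses $O(N)$ neurons at bounded degree.

Padding with constant neurons, we may arrange that there are $n$ neurons and that $N\ge\gamma n$, for a constant $\gamma>0$. Take $\rho=\gamma\rho_0/2$ and $\epsilon=\rho/2$. Lemma 6.1 gives (1), the separation, and the working memory. $\square$

### 6.3 BLOCKS IN A RANDOM GRAPH

*Proof of Theorem 4.2.* Take a register of length $N\in[\sqrt d/3,\sqrt d]$. Represent each cell by a block of $M=\lfloor n/N\rfloor$ neurons, and hold the leftover neurons constant. Within blocks we use the restoring votes of von Neumann (1956).

*The links.* We can couple $RG(n,d)$ to contain the links of 14 independent random directed graphs, each with arc probability $d/(28n)$. Loops are free, since a neuron may read itself. In each of these graphs, the arcs from one block to another, or to itself, form a random $M\times M$ bipartite graph of mean degree at least $\sqrt d/56\gg\log n$. By the standard union bound over violations of Hall's condition, it has a perfect matching except with probability $o(1/n)$.

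We need only $O(N)$ matchings. Use the last directed graph to match each block to the blocks that its cell reads. From each of the other 13, choose a uniformly random perfect matching within each block. By symmetry, these may be taken to be independent uniform permutations of the block.

*The votes.* In a vote, each neuron takes the majority of its 13 images. We claim that for a small constant $\alpha$, with high probability a vote halves every set of at most $\alpha M$ errors in every block. If it does not, then for some $t\le\alpha M$ there are $t$ neurons in a block that each have seven images in one set of size $2t$. In a given block this has probability at most

$$\sum_{1\le t\le\alpha M}\binom M{2t}\binom Mt2^{13t}\Bigl(\frac{2t}M\Bigr)^{7t}\le\sum_{1\le t\le\alpha M}\Bigl(e^32^{20}(t/M)^4\Bigr)^t=O(M^{-4}).$$

Since $NM^{-4}\to0$, the claim follows.

*The cycle.* Take $\mu=\alpha/4$. A cycle consists of $j$ votes followed by one register step, performed through the matchings. Suppose it begins with $s\le\alpha\rho_0NM$ errors. Let $E$ be the set of blocks with more than $\alpha M$ errors, so that $|E|\le s/(\alpha M)\le\rho_0N$. After the votes, the other blocks contain at most $2^{-j}s$ errors in all.

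By Lemma 6.1(b), a neuron can then err in the register step in only two ways. Its block may belong to $\sigma(E^*)$, which accounts for at most $s/4$ neurons. Or it may read a wrong neuron outside the blocks of $E$. Fan-out is bounded, so for a large constant $j$ this also accounts for at most $s/4$ neurons.

Errors are thus halved. Take $\rho=\alpha\rho_0/4$ and $\epsilon=\rho/2$. Since $NM\ge n/2$, condition (1) holds and distinct register states are more than $2\rho$ apart. The working memory is at least $cN/\log N\ge d^{1/3}$ for large $n$. $\square$

Corollary 4.3 follows from Theorems 3.1 and 4.2.
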